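# Slab Removal: A Short Proof of Certified 1-Nearest Neighbor Image Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing makes nearest neighbor retrieval provably robust. Wu, Zhang and Huang (2022) showed that if an embedding of norm at most $F$ is smoothed at noise level $\sigma$, then a query with margin $\gamma>0$ is still retrieved correctly after any perturbation of $\ell_2$ norm below $2\sigma\Phi^{-1}(\frac12+\frac{\gamma}{8F})$. In this paper, we prove this theorem, with the same hypotheses and radius, by one short argument with no auxiliary lemma. We remove a central slab from the noise density and push the two tails together. The resulting function lies below the noise densities of both the clean and the perturbed query, which places both embeddings within $\gamma/4$ of one point. The proof never uses the formula for the Gaussian density, so it also covers other radial noise distributions.

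## 1. Introduction

An image retrieval system embeds a query and returns the closest item of a reference set. When the embedding is a neural network, a small change to the query can change the answer. RetrievalGuard (Wu et al., 2022) defends against this by averaging the embedding over Gaussian noise. Its main result, Theorem 3.5 of that paper, converts the margin of a query into a certified radius.

**Challenges.** The radius is attained in examples, so a simpler proof cannot afford a lossy estimate. In particular, the optimal Lipschitz constant of the smoothed embedding yields a smaller radius. The existing routes to the exact constant first identify a worst case: either the set on which one Gaussian density exceeds another, or an extremal classifier. We show that this step can be omitted.

**Our setting.** The base embedding $h:\mathbb R^D\to\mathbb R^k$ is any measurable map with $\|h(z)\|_2\le F$ for all $z$. Let $Z=(Z_1,\dots,Z_D)\sim\mathcal N(0,\sigma^2I)$ have density $p$, and let $\Phi$ be the standard normal distribution function. The smoothed embedding is
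$$g(y)=\mathbb E[h(y+Z)]=\int h(z)\,p(z-y)\,dz .$$

**Summary of contributions.**

- We give a self-contained proof of the RetrievalGuard theorem from one explicit function and the triangle inequality.
- The same proof applies to any norm on the embedding space, any radially nonincreasing noise density, and Recall@$K$.
- Separately from the main theorem, we correct a selection effect in the Monte-Carlo bound used to evaluate the radius.

## 2. Related Works

**Smoothed embeddings.** Wu et al. (2022) derive their theorem from two lemmas. Their Lemma 3.2 shows that retrieval survives a displacement of less than half the margin. Their Lemma 3.3 bounds the displacement by computing the $L^1$ distance between two Gaussian densities. Pautov et al. (2022) obtain a Lipschitz constant for smoothed embeddings and use it to certify few-shot learning. Xia et al. (2026) certify top-1 retrieval from a different statistic, the expected cosine similarity to the clean embedding.

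**Randomized smoothing.** Cohen et al. (2019) prove the sharp scalar certificate with the Neyman–Pearson lemma. Salman et al. (2019) and Levine et al. (2020) give alternative proofs, also through an extremal function. One can recover the RetrievalGuard radius from these results by projecting $g$ onto a line and maximizing the scalar bound over its starting value.

**Total variation and minorization.** The shortest earlier route that we know quotes the total variation distance between shifted Gaussians, which is used for certification by Pinot et al. (2021) and Kumar et al. (2022; 2023). That formula carries the analytic content of the theorem, so a complete proof along this route must derive it. The usual derivation finds the half-space on which one density is larger and subtracts its two probabilities. Our proof instead extracts a component common to both distributions. This is Doeblin's classical minorization idea, which Rosenthal (1995) applies to normal densities with varying means.

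**Novelties and difference from earlier proofs.** The theorem and the half-margin observation belong to Wu et al., and minorization is classical. Our contribution is a shorter derivation. We write the common component in a form that makes both its mass and the required inequality immediate, and apply it directly to the vector-valued embedding.

## 3. Slab Removal

**Intuition of slab removal.** Cut a central strip of width $\|\delta\|_2$ out of a bell curve and close the gap. The smaller bell fits under the original even after the original slides by $\|\delta\|_2/2$ in either direction. Two queries at distance $\|\delta\|_2$ therefore share all of their noise except for the mass of the strip.

### 3.1. Margin and certified radius

We use the definitions of Wu et al. Fix a query $x$ and a finite reference set $R$. Write $R_x$ for the references that carry the label of $x$, and assume that $R_x$ and $R\setminus R_x$ are nonempty. A perturbed query keeps the label of $x$.

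**Definition 3.1.** (Minimum margin) For the query or any perturbation $y$ of it,
$$d(y;g):=\min_{v\in R\setminus R_x}\|g(y)-g(v)\|_2-\min_{u\in R_x}\|g(y)-g(u)\|_2 .$$
The retrieval score of $y$ is $1$ when $d(y;g)>0$, and $0$ otherwise.

**Definition 3.2.** (Certified radius) $r(x;g)$ is the supremum of all $r\ge0$ such that $x+\delta$ has the same retrieval score as $x$ whenever $\|\delta\|_2<r$.

Since $\|g\|_2\le F$, every margin is at most $2F$. The expression below is thus well defined.

### 3.2. Deriving the certified radius

**Theorem 3.3.** (Wu et al., 2022, Theorem 3.5) *If $\gamma:=d(x;g)>0$, then*
$$r(x;g)\ \ge\ 2\sigma\,\Phi^{-1}\!\Big(\frac12+\frac{\gamma}{8F}\Big).\tag{1}$$

*Proof.* Let $\|\delta\|_2=2a$ be smaller than the right side of (1). This says that $\mathbb P(|Z_1|\le a)=2\Phi(a/\sigma)-1<\gamma/(4F)$. The noise is isotropic, so we may choose coordinates in which $x=-ae_1$ and $x+\delta=ae_1$. Put
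$$w(z):=p(|z_1|+a,\,z_2,\dots,z_D),\qquad c:=\int h(z)\,w(z)\,dz .$$
The two halves of $w$ are translates of the tails of $p$ on $\{z_1>a\}$ and $\{z_1<-a\}$, so $\int w=\mathbb P(|Z_1|>a)$. For $y=\pm ae_1$ we have $p(z-y)\ge w(z)$, because $|z_1\mp a|\le|z_1|+a$ and $p$ decreases with distance from the origin. Hence
$$\|g(y)-c\|_2=\Big\|\int h(z)\big(p(z-y)-w(z)\big)\,dz\Big\|_2\le F\Big(1-\int w\Big)=F\,\mathbb P(|Z_1|\le a)<\frac\gamma4 .\tag{2}$$
Therefore $\|g(x+\delta)-g(x)\|_2<\gamma/2$. In passing from $x$ to $x+\delta$, each of the two minima in Definition 3.1 changes by less than $\gamma/2$, so $d(x+\delta;g)>0$. $\square$

This completes the proof of the main theorem. It uses nothing from the rest of the paper.

**Tightness of the radius.** Wu et al. print (1) with an equality sign, meaning the radius that their method certifies. Their proof establishes the inequality (1). For the radius of Definition 3.2, equality holds in some cases and fails in others.

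To see this, take their example $D=k=1$, $h=F\operatorname{sign}$. Here $g(t)=F(2\Phi(t/\sigma)-1)$ is an odd increasing bijection onto $(-F,F)$. Let $R=\{u,v\}$ and $R_x=\{u\}$, let $0<\gamma<4F/3$, and let $s>0$ be small. Both of the following configurations have margin $\gamma$.

- If $(g(x),g(u),g(v))=(\frac\gamma4,\ \frac\gamma4+s,\ -\frac{3\gamma}4-s)$, the score of $y$ is $1$ exactly when $y>-x$. So $r(x;g)=2x$, which equals the right side of (1).
- If $(g(x),g(u),g(v))=(\frac\gamma2,\ \frac\gamma2+s,\ -\frac\gamma2-s)$, the score of $y$ is $1$ exactly when $y>0$. So $r(x;g)=\sigma\Phi^{-1}(\frac12+\frac\gamma{4F})$. This exceeds the right side of (1), because $\Phi^{-1}$ is strictly convex on $[\frac12,1)$ and vanishes at $\frac12$.

**Remark 3.4.** Only the last inequality in (2) uses the restriction on $\delta$. Without it, the same line gives Lemma 3.3 of Wu et al.: for all $x$ and $\delta$,
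$$\|g(x+\delta)-g(x)\|_2\le 2F\Big(2\Phi\Big(\frac{\|\delta\|_2}{2\sigma}\Big)-1\Big).$$

**Remark 3.5.** The proof gives three extensions without further argument.

a) Any norm on $\mathbb R^k$ may be used, provided $F$ and the margin are measured in that norm.

b) The density $p$ may be any nonincreasing function of $\|z\|_2$. The score is then preserved whenever $\mathbb P(|Z_1|\le\|\delta\|_2/2)<\gamma/(4F)$.

c) For $K\le|R\setminus R_x|$, replace the first minimum in Definition 3.1 by the $K$-th smallest distance. A positive margin then puts a correct reference among the $K$ nearest. If every distance changes by less than $\gamma/2$, so does the $K$-th smallest. Thus (1), with this margin, certifies Recall@$K$.

**Techniques compared to the original proof.** Wu et al. split a difference of densities into positive and negative parts and solve an inequality between exponentials to locate the positive part. They then integrate both Gaussians over the resulting half-space and treat the negative part in the same way. In (2) the weight $p(z-y)-w(z)$ is nonnegative everywhere, so there is nothing to split and no region to find. Its mass is the mass of the removed slab, by construction.

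The underlying quantity is the same in both proofs. In fact, $w$ is the pointwise minimum of the two densities, and the mass of the slab is their total variation distance. Our proof needs neither fact.

### 3.3. Calculating the radius from samples

In practice $g(y)$ is replaced by $\hat g(y)$, the average of $n$ independent copies of $h(y+Z)$. Theorem 3.3 is then combined with a lower confidence bound on the margin.

**Proposition 3.6.** (Monte-Carlo radius) *Let $m=|R_x|$ and $0<\alpha<1$, and put*
$$\epsilon:=\frac F{\sqrt n}\Big(1+\sqrt{2\ln\tfrac{m+2}{\alpha}}\Big),\qquad \underline d:=d(x;\hat g)-4\epsilon .$$
*With probability at least $1-\alpha$, we have $d(x;g)\ge\underline d$. On this event, if $\underline d>0$, then (1) holds with $\underline d$ in place of $\gamma$.*

The proof is in Appendix A. The corresponding Lemma 3.8 of Wu et al. has an error term that depends on $k$ but not on $m$. Its proof applies a concentration bound for a fixed point to a neighbor selected using $\hat g$. Appendix B shows that some dependence on $m$ is necessary when the noise is drawn separately for each image. This issue does not affect their main theorem.

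## 4. Conclusion

We proved the RetrievalGuard radius by removing a slab from the noise density. What remains is common to the clean and the perturbed query, and the mass removed bounds how far each embedding lies from a common point. The argument needs only a bounded embedding and a radially nonincreasing noise density.

## A. Proof of Proposition 3.6

We use the bounded differences inequality (McDiarmid, 1989). If $f$ is a function of $n$ independent variables, and changing any one of them changes $f$ by at most $b$, then $\mathbb P(f>\mathbb Ef+t)\le\exp(-2t^2/(nb^2))$ for all $t>0$. Its application to vector averages is standard; see, for example, Bach (2009, Proposition 12).

*Proof.* Fix a point $y$ and let $f=\|\hat g(y)-g(y)\|_2$. Independence gives $\mathbb Ef\le(\mathbb Ef^2)^{1/2}\le F/\sqrt n$, and we may take $b=2F/n$. Hence $\mathbb P(f>\epsilon)\le\alpha/(m+2)$.

Let $v$ minimize $\|g(x)-g(v)\|_2$ over $R\setminus R_x$. This point does not depend on the samples. With probability at least $1-\alpha$, the estimation error is at most $\epsilon$ at $x$, at $v$, and at all $m$ points of $R_x$. On this event,
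$$d(x;\hat g)\le\|\hat g(x)-\hat g(v)\|_2-\min_{u\in R_x}\|\hat g(x)-\hat g(u)\|_2\le d(x;g)+4\epsilon .$$
The last assertion follows from Theorem 3.3, since $\Phi^{-1}$ is increasing. $\square$

## B. Dependence on the number of correct references

Take $D=k=1$, $F=\sigma=1$ and $h=\operatorname{sign}$. Draw the noise independently for each image, as in Algorithm 1 of Wu et al. Place the query at $x>1$, one incorrect reference at $-x$, and $m$ correct references in $[-1,0]$. Then
$$d(x;g)=g(x)+\max_{u\in R_x}g(u)<1 .$$

Fix $n$. Each correct reference has $\hat g(u)=1$ with probability at least $\Phi(-1)^n$, independently of the others. As $x,m\to\infty$, with probability tending to one, we have $\hat g(x)=1$, $\hat g(-x)=-1$, and $\hat g(u)=1$ for some $u\in R_x$. On this event $d(x;\hat g)=2>d(x;g)+1$. So no error term that is independent of $m$ and tends to zero as $n\to\infty$ can be valid for all reference sets.
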